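\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\BZI}{\operatorname{PBnI}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{center}
{\Large\sc Continued fractions and sharp limit results\\[1mm] for the Penrose-Banzhaf index}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\sc Abstract}\end{center}
\vspace{-2mm}
{\small
Kurz conjectured that, under simple majority, the $\Vert\cdot\Vert_1$-distance between the Penrose-Banzhaf index and the relative weights is at most a constant times the maximum relative weight times the span of the weights. We refute this by games with two weights and determine what has to replace the span. For weights from an arbitrary set $W$ of at least two positive reals, the best factor in front of the maximum relative weight is finite if and only if the continued fractions of the ratios in $W$ have uniformly bounded partial quotients. As the largest partial quotient grows, the best factor is asymptotic to $0.31831\ldots$ times that quotient, uniformly in $W$. For finite $W$ we also find the exact exponent of the worst-case rate of convergence.
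}

\section{Introduction}

Take two companies that decide by a simple majority of shares. In the first, $96$ owners hold six shares each and five owners hold five shares each. Any $51$ owners have a majority and no $50$ do, so everybody has the same influence. In the second, $95$ owners hold six shares each and five owners hold one share each. Here the small owners never affect a decision. Measure influence by the Penrose-Banzhaf index \cite{banzhaf,penrose46} and add up its absolute deviations from the relative shares. In units of the largest relative share, the result is $\tfrac{160}{101}\approx1.58$ for the first company and $\tfrac53\approx1.67$ for the second. Thus the almost equal weights $5$ and $6$ misrepresent power about as much as the very unequal weights $1$ and $6$. We will see that the explanation lies in Euclid's algorithm, whose largest quotients for these two pairs are $5$ and $6$.

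The idea that power becomes proportional to weight in large voting bodies goes back to Penrose \cite{penrose52}. Lindner and Machover \cite{lm} proved a version for simple majority and finitely many integer weights, while Lindner and Owen \cite{lo} gave counterexamples for other quotas. Kurz \cite{kurz} showed that a small maximum weight does not suffice even for simple majority. He conjectured an error bound that also involves the \emph{span}, i.e., the ratio of the largest to the smallest weight, and tabulated the best constants for $22$ pairs of weights and up to $1000$ players. For $n$ players with weights from a fixed finite set, his conjecture predicts an error of order $1/n$. Estimates for threshold functions, see \cite{mors} and \cite[Equation~(1)]{bdsv}, give convergence whenever the span is bounded, but not at this rate.

Here we determine, for simple majority and every set of positive weights, whether the best constant is finite and what its order of magnitude is. When it is large we find its asymptotic value. It turns out that the span accounts only for the first quotient of Euclid's algorithm, whereas all quotients matter equally. For instance, the predicted order $1/n$ is correct for the weights $1$ and $\sqrt2$. It is wrong for the weights $1$ and $e$, and for almost every pair of real weights.

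Section~\ref{sec_prelim} fixes the notation. Section~\ref{sec_results} states the lower bound and the matching upper bound, derives their consequences, and compares them with earlier work. The two longer proofs are given in an appendix.

\section{Preliminaries}
\label{sec_prelim}

Let $N=\{1,\dots,n\}$ be a set of players with weights $w\in\R^n_{>0}$, and write $w(V)=\sum_{i\in V}w_i$. We only consider simple majority, where a coalition $V$ wins iff $w(V)\ge w(N)/2$. Let $\eta_i$ count the losing coalitions that become winning when player $i$ joins. The \emph{Penrose-Banzhaf index} is $\BZI_i(w)=\eta_i/\sum_j\eta_j$. With the relative weights $\overline w=w/w(N)$ we put
$$
\err(w)=\Vert\BZI(w)-\overline w\Vert_1,\qquad \Delta(w)=\max_i\overline w_i,\qquad \Lambda(w)=\max_{i,j}w_i/w_j .
$$
None of these changes when $w$ is rescaled. A \emph{weight set} is a set $W\subseteq\R_{>0}$ with at least two elements. Our object of study is
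$$
K(W)=\sup\left\{\frac{\err(w)}{\Delta(w)}\,:\,n\ge1,\ w\in W^n\right\}.
$$

The \emph{ratios} of $W$ are the numbers $x/y\in(0,1)$ with $x,y\in W$ and $x<y$. The ratios of a weight vector are those of its set of entries. For $\alpha\in(0,1)$ and an integer $k\ge1$ let
$$
\lambda_k(\alpha)=\frac{1}{k\cdot\dist(k\alpha,\Z)}\quad\text{if }k\alpha\notin\Z,\qquad \lambda_k(\alpha)=0\quad\text{if }k\alpha\in\Z.
$$
We call $k$ a \emph{record} for $\alpha$ if $\lambda_j(\alpha)\le\lambda_k(\alpha)$ for all $j<k$. The \emph{arithmetic span} of $W$ is
$$
\Lambda^*(W)=\sup\{\lambda_k(\alpha)\,:\,k\ge1,\ \alpha\text{ a ratio of }W\}.
$$
Since $\lambda_1(\alpha)\ge1/\alpha$, we have $\Lambda(w)\le\Lambda^*(W)$ for $w\in W^n$. Let $\alpha=[0;a_1,a_2,\dots]$ be the continued fraction produced by Euclid's algorithm. A convergent $h_i/k_i\ne\alpha$ satisfies $a_{i+1}\le 1/(k_i|k_i\alpha-h_i|)\le a_{i+1}+2$, and every fraction $h/k$ with $k|k\alpha-h|<\tfrac12$ reduces to a convergent, see \cite{khinchin}. Hence
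\begin{equation}
\label{eq_cf}
\sup_i a_i\le\sup_k\lambda_k(\alpha)\le\sup_i a_i+2 .
\end{equation}
So, up to an additive error of $2$, the arithmetic span is the supremum of the partial quotients of the ratios of $W$.

Finally, we need the constant $\kappa=\max_{d>0}\Theta(d)$, where
$$
\Theta(d)=4d^2\sum_{\ell\ge1}e^{-\pi^2\ell^2d^2/2}=2d\sqrt{2/\pi}\,\sum_{j\in\Z}e^{-2j^2/d^2}-2d^2
$$
by Poisson summation. We fix a maximizer $d_0$. Keeping only the term $j=0$ at $d^2=1/(2\pi)$ shows $\kappa>1/\pi$. The other terms are tiny there, and numerically $\kappa=0.318314\ldots$ and $d_0^2\approx1/(2\pi)$.

\section{Approximation results}
\label{sec_results}

We first recall the situation for other power indices under simple majority. The nucleolus is within $\Vert\cdot\Vert_1$-distance $4\Delta(w)$ of the relative weights \cite{knn}. For the Shapley-Shubik index the distance tends to zero with $\Delta(w)$ by a theorem of Neyman \cite{neyman}, and \cite[Corollary~5.7]{polytope} rules out a general bound of the form known for the nucleolus. For the Penrose-Banzhaf index the following was proposed.

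\begin{conjecture}[{\cite[Conjecture~1]{kurz}}]
\label{conj}
Some absolute constant $C$ satisfies $\err(w)\le C\Delta(w)\Lambda(w)$ for all vectors $w$ of positive weights.
\end{conjecture}

Our main result shows that the inequality becomes true with $\Lambda^*$ in place of $\Lambda$, and that nothing substantially smaller works for any weight set.

\begin{theorem}
\label{thm_main}
For every weight set $W$, the constant $K(W)$ is finite if and only if $\Lambda^*(W)$ is finite. In that case $K(W)/\Lambda^*(W)$ lies between two positive absolute constants, and
$$
\left|K(W)-\kappa\Lambda^*(W)\right|\le C\,\Lambda^*(W)^{0.99}
$$
with an absolute constant $C$.
\end{theorem}

The lower bound comes from a parametric example with two types of players. It turns a good rational approximation of a ratio into a game with a large error.

\begin{proposition}
\label{prop_lower}
There are absolute constants $M_0$ and $C$ with the following property. Let $k$ be a record for $\alpha\in(0,1)$ with $M:=\lambda_k(\alpha)\ge M_0$, let $a=2\lceil d_0^2M^2k^2/2\rceil$, and let $b\ge a$ be even. Then
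$$
w=(\overbrace{\alpha,\dots,\alpha}^{a},\overbrace{1,\dots,1}^{b})\qquad\text{satisfies}\qquad
\frac{\err(w)}{\Delta(w)}\ge\frac{b}{a+b}\left(\kappa M-C\sqrt M\log M\right).
$$
\end{proposition}

The upper bound says that using more than two weights, in any multiplicities, gains nothing to first order. For a given number of players only a limited range of denominators has to be inspected.

\begin{proposition}
\label{prop_upper}
For each $0<\gamma\le\tfrac1{40}$ there is a constant $C_\gamma$ with the following property. Let $w\in\R^n_{>0}$ and $M\ge\Lambda(w)$. If $\lambda_k(\alpha)\le M$ for all ratios $\alpha$ of $w$ and all integers $1\le k\le\sqrt n\,M^{\gamma-1}$, then
$$
\frac{\err(w)}{\Delta(w)}\le\kappa M+C_\gamma M^{1-2\gamma/5}.
$$
\end{proposition}

Both propositions are proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
If $\Lambda^*=\Lambda^*(W)$ is finite, the upper bound is Proposition~\ref{prop_upper} with $M=\Lambda^*$ and $\gamma=\tfrac1{40}$. For each $\alpha$ and $k$ there is a record $k'\le k$ with $\lambda_{k'}(\alpha)\ge\lambda_k(\alpha)$. So, if $\Lambda^*>M_0$, we may let $b\to\infty$ and then $M\to\Lambda^*$ in Proposition~\ref{prop_lower}. This gives $K(W)=\infty$ if $\Lambda^*=\infty$, and $K(W)\ge\kappa\Lambda^*-C\sqrt{\Lambda^*}\log\Lambda^*$ otherwise.

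To cover small values of $\Lambda^*$, take one player of weight $\alpha<1$ and an odd number of players of weight $1$. The first player has no swing, so that
\begin{equation}
\label{eq_null}
\err(w)=2\alpha\Delta(w).
\end{equation}
Thus $K(W)\ge2/\Lambda^*$, which completes the proof.
\end{proof}

\begin{corollary}
\label{cor_sets}
Let $m\ge2$ be an integer.
\begin{enumerate}
\item[(a)] For each of the sets $W=\{m-1,m\}$, $\{1,m\}$, and $\{1,2,\dots,m\}$ we have $K(W)=\kappa m+O(m^{0.99})$. In particular, Conjecture~\ref{conj} is false.
\item[(b)] For $W=\{\sqrt1,\sqrt2,\dots,\sqrt m\}$ we have $K(W)=2\kappa m+O(m^{0.99})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) every non-zero $\dist(k\alpha,\Z)$ is at least $1/m$, while $\lambda_1(1/m)=\lambda_1(1-1/m)=m$. So $\Lambda^*(W)=m$, although weights from $\{m-1,m\}$ have span at most $2$. In (b) let $\alpha=\sqrt{x/y}$ with integers $x<y\le m$, and let $h\le k$ be an integer nearest to $k\alpha$. If $k\alpha\ne h$, then
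$$
|k\alpha-h|=\frac{|k^2x-h^2y|}{y(k\alpha+h)}\ge\frac1{2mk}.
$$
For $\alpha=\sqrt{1-1/m}$ we have $\lambda_1(\alpha)=m(1+\alpha)\ge2m-1$. Hence $2m-1\le\Lambda^*(W)\le2m$.
\end{proof}

If the players with the same weight as player $i$ jointly hold a share $\rho$, then symmetry gives $|\BZI_i(w)/\overline w_i-1|\le\err(w)/\rho$, see \cite[Lemma~1]{kurz}. So part~(a) yields the limit theorem of Lindner and Machover, in the form of \cite[Theorem~3]{kurz}, with an error term $O(1/n)$ and without a condition on the greatest common divisor. Part~(b) covers Penrose's square root rule \cite{penrose46} for constituencies of at most $m$ citizens.

Table~\ref{table} compares our formulas with the computations in \cite[Table~1]{kurz}. It lists the two pairs from the introduction and all pairs from that table with $\Lambda^*>12$. In each case $\Lambda^*$ is attained at $k=1$, so that Proposition~\ref{prop_lower} uses about $(\Lambda^*)^2/(2\pi)$ light players. Both the size and the location of the computed maxima are close to the asymptotic values.

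\begin{table}[ht]
\begin{center}
\begin{tabular}{crr|rr|rr}
\hline
$W$ & span & $\Lambda^*$ & $\kappa\Lambda^*$ & maximum in \cite{kurz} & $(\Lambda^*)^2/(2\pi)$ & light players in \cite{kurz}\\
\hline
$\{5,6\}$ & 1.2 & 6 & 1.91 & 2.0810 & 5.7 & 5\\
$\{1,6\}$ & 6 & 6 & 1.91 & 2.0794 & 5.7 & 5\\
$\{2,25\}$ & 12.5 & 12.5 & 3.98 & 4.0423 & 24.9 & 25\\
$\{1,13\}$ & 13 & 13 & 4.14 & 4.1971 & 26.9 & 27\\
$\{1,16\}$ & 16 & 16 & 5.09 & 5.1279 & 40.7 & 41\\
$\{1,20\}$ & 20 & 20 & 6.37 & 6.3731 & 63.7 & 63\\
$\{1,25\}$ & 25 & 25 & 7.96 & 7.9279 & 99.5 & 97\\
$\{1,35\}$ & 35 & 35 & 11.14 & 11.0181 & 195.0 & 191\\
$\{1,50\}$ & 50 & 50 & 15.92 & 15.5376 & 397.9 & 375\\
\hline
\end{tabular}
\caption{Asymptotic values and the maxima of $\err(w)/\Delta(w)$ for at most $1000$ players.}
\label{table}
\end{center}
\end{table}

Next we fix a finite weight set $W$ and ask how fast $\err_n(W):=\max\{\err(w):w\in W^n\}$ tends to zero. Let $\omega\in[2,\infty]$ be the largest irrationality exponent of an irrational ratio of $W$, with $\omega=2$ if all ratios are rational. Equivalently, $\omega-2$ is the infimum of all $\nu>0$ such that $\lambda_k(\alpha)=O(k^\nu)$ for every ratio $\alpha$.

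\begin{corollary}
\label{cor_rates}
Let $W$ be a finite weight set.
\begin{enumerate}
\item[(a)] We have $\err_n(W)=O(1/n)$ if and only if every ratio of $W$ is rational or has bounded partial quotients.
\item[(b)] With the convention $1/\infty=0$,
$$
\liminf_{n\to\infty}\frac{\log(1/\err_n(W))}{\log n}=\frac12+\frac1{2(\omega-1)}.
$$
\item[(c)] For Lebesgue almost all $W$ of a given size, $n\cdot\err_n(W)$ is $O((\log n)^{1+\varepsilon})$ for every $\varepsilon>0$, but is not $O(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Constants may depend on $W$. Since $\Delta(w)$ is of order $1/n$ on $W^n$, part~(a) follows from Theorem~\ref{thm_main} and (\ref{eq_cf}).

For (b) let $\nu>\omega-2$. Proposition~\ref{prop_upper} applies if $M$ is a sufficiently large constant times $n^{\nu/(2+2(1-\gamma)\nu)}$, and gives $\err_n(W)=O(M/n)$. If $\omega=\infty$, take a large constant times $n^{1/(2-2\gamma)}$, which makes the range of $k$ empty. Letting $\gamma\to0$ and $\nu\to\omega-2$ proves ``$\ge$''. For $\omega=2$ the reverse inequality follows from (\ref{eq_null}). Otherwise let $0<\nu<\omega-2$. Some ratio has records $k$ with $M=\lambda_k(\alpha)\ge k^\nu$ and $M$ arbitrarily large. Proposition~\ref{prop_lower} with $b=a$ gives games with $n=O(M^2k^2)=O(M^{2+2/\nu})$ players and an error of order at least $M/n$, hence at least $n^{\nu/(2+2\nu)-1}$. Now let $\nu\to\omega-2$.

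For (c) we use Khinchin's theorem \cite{khinchin}, by which almost every $\alpha$ satisfies $\lambda_k(\alpha)=O((\log 2k)^{1+\varepsilon})$ and $\limsup_k\lambda_k(\alpha)/\log k=\infty$. By the first property, Proposition~\ref{prop_upper} applies with $M=O((\log n)^{1+\varepsilon})$. By the second, there are records with $M/\log 2k\to\infty$. The corresponding games with $b=a$ have $\log n=O(\log M+\log k)=o(M)$.
\end{proof}

Quadratic irrationals have bounded partial quotients and $e$ does not, which gives the examples in the introduction. By part~(a), deciding whether the error is $O(1/n)$ for the weights $1$ and $\sqrt[3]{2}$ is the same as deciding whether $\sqrt[3]{2}$ has bounded partial quotients.

The influence of Diophantine properties on sums of random signs is well known in probability. The closest work we know is by Bobkov \cite{bobkov}. For sums of independent copies of $\pm1\pm\alpha$ he showed that the Kolmogorov distance to the normal law decays with the same exponent as in part~(b), and that it is $O(\sqrt{\log n}/n)$ for irrational $\alpha$ with bounded partial quotients. Such bounds do not directly control our problem, because a single swing probability is itself only of order $n^{-1/2}$. Moreover, rational ratios are the worst case for the Kolmogorov distance, whereas here they give the best rate. Our proofs use Fourier smoothing in the form given by Vaaler \cite{vaaler}, and they count near-lattice points on a line as in the work of Hal\'asz \cite{halasz} and of Rudelson and Vershynin \cite{rv}.

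The restriction to simple majority is natural in view of \cite{lo}. We have not tried to optimize the exponent $0.99$, and we leave open whether Theorem~\ref{thm_main} has an analog for the Shapley-Shubik index.

\appendix
\section*{Appendix}

We scale $w$ so that its largest entry is $1$ and put $A=w(N)=1/\Delta(w)$ and $\sigma=\Vert w\Vert_2$. Then $1\le\sigma^2\le A\le n$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs and $S=\sum_jw_j\xi_j$. The event $S=0$ is invariant under changing all signs, so that, with $\sgn0=0$,
$$
\beta_j:=\eta_j/2^{n-1}=\E[\xi_j\sgn S].
$$
Bessel's inequality gives $\Vert\beta\Vert_2\le1$. Let $B=\sum_j\beta_j$. For $V\subseteq N$ the vector $u^V=\mathbf 1_V-\frac{w(V)}{A}\mathbf 1_N$ is orthogonal to $w$ and has $\Vert u^V\Vert_\infty\le1$, and
\begin{equation}
\label{eq_dual}
\frac{\err(w)}{\Delta(w)}=\frac{2A}{B}\max_{V\subseteq N}\langle\beta,u^V\rangle .
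\end{equation}

For $t\ge0$ let $p_j(t)=\lfloor tw_j+\tfrac12\rfloor$ and $\delta_j(t)=tw_j-p_j(t)$. Note that $0\le p_j(t)\le2tw_j$, and that $p(t)=0$ for $t<\tfrac12$. For $Z\subseteq N$ we denote the restriction of a vector to $Z$ by a subscript and put
$$
\sigma_Z=\Vert w_Z\Vert_2,\qquad D_Z(t)=\dist(tw_Z,\Z^Z),\qquad D=D_N,
$$
where distances are Euclidean. The function $D_Z$ is continuous, even, and subadditive. It equals $\Vert\delta(t)_Z\Vert_2$ for $t\ge0$ and $t\sigma_Z$ for $0\le t\le\tfrac12$. From $|\cos(\pi tw_j)|\le e^{-\pi^2\delta_j(t)^2/2}$ we get
$$
|\phi(t)|\le e^{-\pi^2D(t)^2/2}\qquad\text{for}\qquad\phi(t):=\prod_j\cos(\pi tw_j).
$$
Up to a constant factor, this bound survives the omission of one or two factors of $\phi$. For a vector $y$ we write $[y]_{ij}=w_iy_j-w_jy_i$. Lagrange's identity reads
\begin{equation}
\label{eq_lagrange}
\sum_{\{i,j\}\subseteq Z}[y]_{ij}^2=\sigma_Z^2\dist(y_Z,\R w_Z)^2 .
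\end{equation}
For $y=p(t)$ the right-hand side is at most $\sigma_Z^2D_Z(t)^2$.

\begin{lemma}
\label{lem_fourier}
Let $w\in(0,1]^n$, let $u$ be orthogonal to $w$ with $\Vert u\Vert_\infty\le2$, and put $U=\sum_ju_j\xi_j$. Then, for all $t,T>0$,
\begin{align}
\frac{\E[U\sin(\pi tS)]}{t}&=-\pi\frac{\langle u,p(t)\rangle}{t}\phi(t)+O\big(e^{-D(t)^2}\big),\label{eq_sine}\\
\langle\beta,u\rangle&=-2\int_0^T\chi(t/T)\frac{\langle u,p(t)\rangle}{t}\phi(t)\,dt+O\left(\Big(1+\frac{\Vert u\Vert_2}{T}\Big)\int_0^Te^{-D(t)^2}dt\right).\label{eq_smooth}
\end{align}
Here $\chi(s)=\pi s(1-s)\cot(\pi s)+s$ is continuously differentiable on $[0,1]$ and decreases from $1$ to $0$.
\end{lemma}

\begin{proof}
We have $\E[U\sin(\pi tS)]=\sum_ju_j\sin(\pi tw_j)\prod_{i\ne j}\cos(\pi tw_i)$ and
$$
\sin(\pi tw_j)=\pi\delta_j(t)\cos(\pi tw_j)+O(|\delta_j(t)|^3).
$$
Since $\langle u,\delta(t)\rangle=-\langle u,p(t)\rangle$ and $\sum_j|\delta_j(t)|^3\le tD(t)^2$, we obtain (\ref{eq_sine}).

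By \cite[Lemma~5 and Theorem~6]{vaaler}, the function $\chi$ has the stated properties and, after rescaling, all real $x$ satisfy
$$
\left|\sgn x-\frac2\pi\int_0^T\chi(t/T)\frac{\sin(\pi tx)}{t}\,dt\right|\le F(x):=\frac2T\int_0^T\Big(1-\frac tT\Big)\cos(\pi tx)\,dt .
$$
We insert this into $\langle\beta,u\rangle=\E[U\sgn S]$ and use (\ref{eq_sine}). It remains to bound $\E[|U|F(S)]$, which is at most $(\E[F(S)]\,\E[U^2F(S)])^{1/2}$. Now $\E\cos(\pi tS)=\phi(t)$ and
$$
\E[U^2\cos(\pi tS)]=\Vert u\Vert_2^2\,\phi(t)-\sum_{i\ne j}u_iu_j\sin(\pi tw_i)\sin(\pi tw_j)\prod_{l\ne i,j}\cos(\pi tw_l).
$$
The last expression is $O(\Vert u\Vert_2^2e^{-D(t)^2})$, because $\sum_i|u_i\sin(\pi tw_i)|\le\pi\Vert u\Vert_2D(t)$. Integrating over $t$ gives (\ref{eq_smooth}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
Let $h$ be the integer nearest to $k\alpha$ and $\theta=k\alpha-h$. Then $|\theta|=1/(Mk)$ and $d_0^2\le a\theta^2\le d_0^2+2/M^2$. As $k$ is a record, $h$ and $k$ are coprime. We have $n=a+b$ and $b\le\sigma^2\le n\le2b$, so that $\sigma\ge d_0Mk$.

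Let $u$ be equal to $1$ for the light players and to $-a\alpha/b$ for the heavy ones. It is orthogonal to $w$, with $\Vert u\Vert_\infty\le1$ and $\Vert u\Vert_2^2\le2a$. If $V$ is the set of light players, then $u^V=(b/A)u$. Since players of equal weight have equal power,
\begin{equation}
\label{eq_two}
\frac{\err(w)}{\Delta(w)}=\frac{2b}{B}|\langle\beta,u\rangle|,\qquad\text{where}\qquad B\le\E\Big|\sum_j\xi_j\Big|=\frac{n}{2^n}\binom{n}{n/2}\le\sqrt{2n/\pi}.
\end{equation}

We apply (\ref{eq_smooth}) with $T=k\sqrt M$, so that $\Vert u\Vert_2/T=O(\sqrt M)$. For $t\le T$ let $x$ and $y$ be the entries of $p(t)$ for the light and the heavy players. Then $0\le x\le y\le2t$ and
$$
\langle u,p(t)\rangle=-a(y\alpha-x),\qquad
D(t)^2=\sigma^2\Big(t-\frac{a\alpha x+by}{\sigma^2}\Big)^2+\frac{ab}{\sigma^2}(y\alpha-x)^2 .
$$
With the integer $r=hy-kx$ we have $y\alpha-x=(r+y\theta)/k$, where $|y\theta|\le2/\sqrt M\le\tfrac12$.

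Suppose that $r\ne0$. Then $y\ge1$ and $|y\alpha-x|\ge|r|/(2k)$, so the second summand of $D(t)^2$ is at least $d_0^2M^2r^2/8$. Moreover, $|y\alpha-x|\ge1/(My)$. For $y<k$ this holds because $k$ is a record, and for $y\ge k$ it follows from the previous bound. Hence $|\langle u,p(t)\rangle|/t\le2Ma(y\alpha-x)^2\le4MD(t)^2$. The value of $r$ determines $y$ modulo $k$, so it belongs to $O(\sqrt M)$ pairs $(x,y)$. Therefore the points $t$ with $r\ne0$ contribute
$$
O\Big(\frac{M^{3/2}}{\sigma}\sum_{r\ne0}e^{-d_0^2M^2r^2/8}\Big)=O(1/\sigma)
$$
to each of the two integrals in (\ref{eq_smooth}).

If $r=0$, then $(x,y)=\ell(h,k)$ with an integer $\ell\ge0$, and
$$
\langle u,p(t)\rangle=-a\ell\theta,\qquad D(t)^2=\sigma^2(t-\ell t_0)^2+\ell^2d^2,
$$
where $t_0=k-a\alpha\theta/\sigma^2$ and $d^2=ab\theta^2/\sigma^2\in[d_0^2/2,\,d_0^2+2/M^2]$. Thus $\int_0^Te^{-D(t)^2}dt=O(1/\sigma)$, and the error term in (\ref{eq_smooth}) is $O(\sqrt M/\sigma)$.

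As $a$ and $b$ are even, we have $\phi\ge0$. So all points with $r=0$ contribute to the first integral with the same sign. Put $R=\log M$ and keep only the intervals $|t-\ell t_0|\le R/\sigma$ with $1\le\ell\le R$. On such an interval both $t-\ell k$ and $t\alpha-\ell h$ are $O(R/M)$. Hence the intervals are disjoint, lie in $[0,T]$, and indeed have $(x,y)=\ell(h,k)$. On them $D(t)^2=O(R^2)$, and $\log\cos z=-z^2/2+O(z^4)$ gives $\phi(t)=e^{-\pi^2D(t)^2/2}(1+O(R^4/M^2))$. Furthermore,
$$
\chi(t/T)=1-O(R/\sqrt M),\qquad |\langle u,p(t)\rangle|/t=Md_0^2\,(1+O(R/M)).
$$
Evaluating the Gaussian integrals, we obtain
$$
|\langle\beta,u\rangle|\ge\frac{\sqrt{2/\pi}}{\sigma}\Big(2Md_0^2\sum_{1\le\ell\le R}e^{-\pi^2\ell^2d_0^2/2}-O(R\sqrt M)\Big)
=\frac{\sqrt{2/\pi}}{\sigma}\Big(\frac{\kappa M}{2}-O(R\sqrt M)\Big).
$$
Together with (\ref{eq_two}) and $\sigma\le\sqrt n$ this is the assertion.
\end{proof}

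For Proposition~\ref{prop_upper} we need two more lemmas. The first bounds the total number of swings from below.

\begin{lemma}
\label{lem_total}
We have $B\ge\sqrt{2/\pi}\,\sigma-4/\pi^2\ge\sigma/3$. If $M\ge2$, all weights are at least $1/M$, and $A\ge M/8$, then $A/B=O(\sigma\log M)$.
\end{lemma}

\begin{proof}
The first claim follows from
$$
B\ge\langle\beta,w\rangle=\E|S|=\frac2\pi\int_0^\infty\frac{1-\E\cos(tS)}{t^2}\,dt\ge\frac2\pi\int_0^{\pi/2}\frac{1-e^{-\sigma^2t^2/2}}{t^2}\,dt\ge\sqrt{\frac2\pi}\,\sigma-\frac4{\pi^2}.
$$
Let $\varepsilon>0$ be an absolute constant to be fixed below. If the players of weight greater than $\varepsilon$ have total weight at least $A/2$, then $\sigma^2\ge\varepsilon A/2$, and the second claim follows from the first.

Otherwise sort the players of weight at most $\varepsilon$ into the ranges $[2^r/M,2^{r+1}/M)$, where $0\le r<s:=\lfloor\log_2M\rfloor+1$. For some $r$ the corresponding group $G$ has $w(G)\ge\frac A4(2^{-r-1}+1/s)$, because these numbers add up to at most $A/2$. With $x=2^r/M$ we get $\sigma_G^2\ge xw(G)\ge A/(8M)\ge\tfrac1{64}$. Write $S=X+Y$, where $X$ is the sum over $G$. The symmetry of $X$ gives, for every $z>0$,
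$$
2xB\ge\sum_{j\in G}w_j\beta_j=\E[X\sgn(X+Y)]\ge z\Pr(|X|>z)\Pr(|Y|\le z).
$$
By the Berry-Esseen theorem, the distribution function of a sum of random signs differs from the normal one by at most a constant times the largest coefficient divided by the standard deviation. Take $z=C_1\sigma_G\ge C_1/8$ with a large absolute constant $C_1$. Then $\Pr(|Y|\le z)\ge c\,\sigma_G/\sigma$ for an absolute $c>0$. This follows from Chebyshev's inequality if $Y$ has standard deviation at most $z/2$, and from the Berry-Esseen theorem otherwise. The coefficients of $X$ are at most $8\varepsilon\sigma_G$. So we can now fix $\varepsilon$ such that $\Pr(|X|>z)$ is at least a positive absolute constant. Hence $xw(G)\le\sigma_G^2=O(xB\sigma)$, and $w(G)\ge A/(4s)$ finishes the proof.
\end{proof}

The second lemma is the standard separation argument from Littlewood-Offord theory, cf.~\cite{halasz,rv}.

\begin{lemma}
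\label{lem_count}
Let $Z\ne\emptyset$ and $g>0$, and suppose that $D_Z(s)\ge g/s$ whenever $\tfrac12\le s\le g$. For $\rho\ge1$ and $x>0$, the set $\{t\in[0,x]:D_Z(t)\le\rho\}$ can be covered by at most $1+3\rho x/g$ intervals of length $2\rho/\sigma_Z$. Consequently,
$$
\int_0^xe^{-D_Z(t)^2/2}dt=O\Big(\frac{1+x/g}{\sigma_Z}\Big).
$$
\end{lemma}

\begin{proof}
Cut $[0,x]$ into at most $1+3\rho x/g$ pieces of length at most $g/(3\rho)$. If two points of the set lie in the same piece, their distance $s$ satisfies $D_Z(s)\le2\rho$. For $s\ge\tfrac12$ the hypothesis would give $D_Z(s)\ge3\rho$. So $s<\tfrac12$ and $s\sigma_Z\le2\rho$. The integral is bounded by summing over the sets $\{\rho-1\le D_Z\le\rho\}$ for $\rho=1,2,\dots$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_upper}]
In this proof constants may depend on $\gamma$. The hypothesis is preserved when $M$ increases, so we may assume that $M$ is large. We may also assume $A\ge M/8$, since otherwise $\err(w)/\Delta(w)\le2A<\kappa M$. Put $L=M^\gamma$ and $R=\log M$, and note that $e^{-R^2/2}\le M^{-2}$. All weights are at least $1/M$, so $n\le M^2\sigma^2$. Fix $u=u^V$. We will prove
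\begin{align}
|\langle\beta,u\rangle|&=O(M^{7/8}/\sigma)&&\text{if }\sigma\le M^{1/8},\label{eq_goal1}\\
|\langle\beta,u\rangle|&\le\frac{\kappa M}{2}\sqrt{\frac2\pi}\,\frac{\sigma}{A}+O\Big(\frac{M\sqrt{R/L}}{\sigma}\Big)&&\text{if }\sigma>M^{1/8}.\label{eq_goal2}
\end{align}
Insert these into (\ref{eq_dual}), using the first part of Lemma~\ref{lem_total} for the main term and the second part for the error terms. This gives $\err(w)/\Delta(w)\le\kappa M+O(M^{7/8}R+MR^{3/2}L^{-1/2})$, which implies the proposition.

The plan for (\ref{eq_goal2}) is to treat players with a small common denominator by exact Fourier inversion and the rest by (\ref{eq_smooth}). We then show that, apart from a few coordinates, all relevant vectors $p(t)$ are multiples of a single vector, as they were in the example.

\medskip\noindent
\emph{Step 1: small variance.} Let $\sigma\le M^{1/8}$. If $n\le M^{3/2}$, then $|\langle\beta,u\rangle|\le\Vert u\Vert_2\le M^{3/4}$. Otherwise all $t\le\sqrt M$ satisfy $\Vert p(t)\Vert_1\le\Vert p(t)\Vert_2^2\le4t^2\sigma^2\le n/2$. So at least half of the entries of $p(t)$ vanish, and $D(t)^2\ge nt^2/(2M^2)$. Now (\ref{eq_smooth}) with $T=\sqrt M$ yields
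$$
|\langle\beta,u\rangle|=O\Big(\frac{\sigma^2M^2}{n}+\Big(1+\sqrt{\frac nM}\Big)\frac{M}{\sqrt n}\Big)=O(M^{3/4}).
$$
This proves (\ref{eq_goal1}). From now on $\sigma>M^{1/8}\ge L^5$.

\medskip\noindent
\emph{Step 2: the choice of the scale.} For $Z\subseteq N$ let $m(Z)=(n^2-|Z|^2)/\sigma^2$, so that
\begin{equation}
\label{eq_m}
|N\setminus Z|\le\frac{n|N\setminus Z|}{\sigma^2}\le m(Z)\le\frac{2n|N\setminus Z|}{\sigma^2}.
\end{equation}
Call $Z$ \emph{large} if $m(Z)\le n/4$. In that case $|N\setminus Z|\le\sigma^2/4$, $|Z|\ge3n/4$, and $\sigma_Z^2\ge3\sigma^2/4$. With $Z_t=\{j:tw_j\in\Z\}$ we define
$$
\mu=\min\Big\{\frac n4,\ \inf_{t>0}\big(m(Z_t)+16R^2t^2\big)\Big\},\qquad T=\frac{L\sqrt\mu}{2M}.
$$
Since $Z_t=\emptyset$ for $0<t<1$ and $m(\emptyset)\ge n$, we have $\mu>0$. Also, $4T\le\sqrt n\,M^{\gamma-1}$. We record three facts.

\smallskip
(A) \emph{Let $s\le4T$ and let $y\in\Z^Z$ satisfy $0\le y_j\le sw_j$ for all $j$, and $y_i\le y_j$ whenever $w_i\le w_j$. Then every non-zero $[y]_{ij}$ has absolute value at least $1/(Ms)$.}

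Indeed, if $[y]_{ij}\ne0$, we may assume $w_i<w_j$, and then $k=y_j$ lies in $[1,4T]$. The hypothesis for $\alpha=w_i/w_j$ gives $|[y]_{ij}|=w_j|k\alpha-y_i|\ge w_j/(Mk)\ge1/(Ms)$. In particular, (A) applies to $y=p(t)_Z$ and $s=2t$ for $0<t\le2T$.

\smallskip
(B) \emph{Let $Z$ be large, $t>0$, $D_Z(t)\le t\sigma/2$, and $p_j(t)\le sw_j$ for all $j\in Z$. Then the number $P$ of pairs $\{i,j\}\subseteq Z$ with $[p(t)]_{ij}\ne0$ satisfies $4P/\sigma^2\ge\mu-m(Z)-16R^2s^2$.}

To see this, partition $Z$ according to the value of $p_j(t)/w_j$. Let $Z'$ be a class of maximum cardinality and $t'\le s$ its value. Then $2P\ge|Z|\,|Z\setminus Z'|$. If $t'>0$, then $Z'\subseteq Z_{t'}$, so that
$$
4P/\sigma^2\ge(|Z|^2-|Z'|^2)/\sigma^2\ge m(Z_{t'})-m(Z)\ge\mu-16R^2s^2-m(Z).
$$
If $t'=0$, then $t\sigma_{Z'}\le D_Z(t)\le t\sigma/2$. Hence $|Z\setminus Z'|\ge\sigma_Z^2-\sigma_{Z'}^2\ge\sigma^2/2$ and $4P/\sigma^2\ge|Z|\ge\mu$.

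\smallskip
(C) \emph{Let $v$ be supported on $Z$ and orthogonal to $w$, with $\Vert v\Vert_\infty\le2$. If all non-zero $[p(t)]_{ij}$ with $i,j\in Z$ have absolute value at least $1/(2Mt)$, then $|\langle v,p(t)\rangle|\le8MtD_Z(t)^2$.}

This follows from $\sigma_Z^2\langle v,p\rangle=\sum_{i,j\in Z}v_jw_i[p]_{ij}$ and $|[p]_{ij}|\le2Mt\,[p]_{ij}^2$ for $p=p(t)$, together with (\ref{eq_lagrange}).

\smallskip
As a first consequence we obtain
\begin{equation}
\label{eq_far}
D_Z(t)\ge\frac{\sqrt\mu}{6Mt}=\frac{T}{3Lt}\qquad\text{if }m(Z)\le\frac\mu4\text{ and }\frac12\le t\le2T .
\end{equation}
Indeed, for all $t\ge\tfrac12$ we have
\begin{equation}
\label{eq_triv}
\frac{t\sigma}{2}\ge\frac{\sqrt n}{8Mt}\ge\frac{\sqrt\mu}{4Mt},
\end{equation}
so we may assume $D_Z(t)\le t\sigma/2$. As $16R^2(4T)^2\le\mu/4$, fact (B) with $s=2t$ gives $P\ge\mu\sigma^2/8$. By (A) and (\ref{eq_lagrange}) we have $\sigma^2D_Z(t)^2\ge P/(2Mt)^2$, and (\ref{eq_far}) follows. In particular, Lemma~\ref{lem_count} applies to $Z=N$ with $g=T/(3L)$.

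\medskip\noindent
\emph{Step 3: players with a common denominator.} We construct a decomposition $u=u'+u''$ into vectors orthogonal to $w$ such that
\begin{equation}
\label{eq_split}
\Vert u''\Vert_\infty\le1,\quad\Vert u''\Vert_2^2\le4\mu,\quad\langle\beta,u'\rangle=O(1/\sigma),\quad\langle u',p(t)\rangle=0\text{ whenever }D(t)\le R .
\end{equation}
If $\mu=n/4$, take $u'=0$. Otherwise the infimum in the definition of $\mu$ is attained at some $\tau\ge1$, since each bounded interval contains only finitely many $t$ with $Z_t\ne\emptyset$. The set $Z=Z_\tau$ is large, and $\mu=m(Z)+16R^2\tau^2$. Put $\zeta=\langle u_Z,w_Z\rangle/\sigma_Z^2$. As $u$ is orthogonal to $w$, we have $|\zeta|\le|N\setminus Z|/\sigma_Z^2\le\tfrac13$. Let $u'$ be equal to $u-\zeta w$ on $Z$ and to $0$ elsewhere. Then $u'$ is orthogonal to $w$, $\Vert u'\Vert_\infty\le2$, $\Vert u''\Vert_\infty\le1$, and by (\ref{eq_m})
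$$
\Vert u''\Vert_2^2\le|N\setminus Z|+\zeta^2\sigma_Z^2\le\tfrac43|N\setminus Z|\le4\mu .
$$

Let $\tfrac12\le t<\tau/2$. For $i,j\in Z$ the number $\tau[p(t)]_{ij}$ is an integer, so a non-zero $[p(t)]_{ij}$ has absolute value at least $1/\tau$. It also has absolute value at least $1/(2Mt)$. For $t\ge\tau/M$ this is weaker than the previous bound, and for $t\le\tau/M\le T$ it follows from (A). Next, $2p_j(t)<\tau w_j+1$ implies $p_j(t)\le\tau w_j/2$ for $j\in Z$. By (B) with $s=\tau/2$, either $D_Z(t)>t\sigma/2$ or $P\ge3R^2\tau^2\sigma^2$. In the first case we use $\sigma>M^{1/8}$, (\ref{eq_triv}), and $\sqrt\mu\ge4R\tau$. In the second we use (\ref{eq_lagrange}). Both lead to
\begin{equation}
\label{eq_core}
D_Z(t)\ge\max\Big\{\frac{3R}{2},\frac{\tau}{Mt}\Big\}\qquad\text{for }\frac12\le t<\frac\tau2 .
\end{equation}
We also have $D_Z(\tau/2)>R$, by continuity if $\tau>1$ and by $D_Z(\tfrac12)=\sigma_Z/2$ if $\tau=1$. The function $D_Z$ is even and has period $\tau$. So $D(t)\le R$ forces $|t-k\tau|<\tfrac12$ for an integer $k$. Then $p(t)_Z=k\tau w_Z$, and hence $\langle u',p(t)\rangle=0$.

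It remains to bound $\langle\beta,u'\rangle$. Put $U'=\sum_ju'_j\xi_j$, $S'=\sum_{j\in Z}w_j\xi_j$, and $\psi(t)=\E[U'\sin(\pi tS')]$. By (\ref{eq_sine}) for the players in $Z$ and by (C), the quotient $|\psi(t)|/t$ is $O(e^{-t^2\sigma_Z^2})$ for $t<\tfrac12$ and $O(Me^{-D_Z(t)^2})$ for $\tfrac12\le t<\tau/2$. So (\ref{eq_core}) and Lemma~\ref{lem_count} with $g=\tau/M$ give
$$
\int_0^{\tau/2}\frac{|\psi(t)|}{t}\,dt=O\Big(\frac{1+M^2e^{-R^2/2}}{\sigma}\Big)=O(1/\sigma).
$$
The random variable $X=\sum_{j\in Z}\tau w_j(1+\xi_j)/2$ takes integer values. As $\E U'=0$, only finitely many of the numbers $c_k=\E[U'\mathbf 1_{X\le k}]$, $k\in\Z$, are non-zero, and
$$
(1-e^{2\pi\mathrm{i}x})\sum_kc_ke^{2\pi\mathrm{i}kx}=\E[U'e^{2\pi\mathrm{i}xX}].
$$
The right-hand side has modulus $|\psi(\tau x)|$, and $|1-e^{2\pi\mathrm{i}x}|\ge4|x|$ for $|x|\le\tfrac12$. Fourier inversion therefore gives $|c_k|\le\frac12\int_0^{\tau/2}|\psi(t)|\,dt/t=O(1/\sigma)$ for all $k$. Once the signs outside $Z$ are fixed, $\sgn S=1-\mathbf 1_{X\le k}-\mathbf 1_{X\le k'}$ for suitable integers $k,k'$. Thus $\langle\beta,u'\rangle=\E[U'\sgn S]=O(1/\sigma)$, and (\ref{eq_split}) is proved.

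Now put
$$
\mathcal R=\{t\in[\tfrac12,T]:D(t)\le R\},\qquad I=\int_{\mathcal R}e^{-D(t)^2}dt,
$$
and apply (\ref{eq_smooth}) to $u''$, for which $\Vert u''\Vert_2/T\le4M/L$. The points $t<\tfrac12$ contribute nothing to the first integral and $O(1/\sigma)$ to the second. By (A), (C), and Lemma~\ref{lem_count}, the points with $D(t)>R$ contribute $O(MLe^{-R^2/2}/\sigma)=O(1/\sigma)$ to both. With (\ref{eq_split}) we arrive at
\begin{equation}
\label{eq_reduced}
|\langle\beta,u\rangle|\le2\int_{\mathcal R}\frac{|\langle u,p(t)\rangle|}{t}e^{-\pi^2D(t)^2/2}dt+O\Big(\frac ML\Big(I+\frac1\sigma\Big)\Big).
\end{equation}
If $\mathcal R$ is empty, (\ref{eq_goal2}) follows. So assume that it is not.

\medskip\noindent
\emph{Step 4: reduction to the multiples of one vector.} By Lemma~\ref{lem_count}, the set $\mathcal R$ is covered by $O(LR)$ intervals of length $2R/\sigma$. If $t,t'\in\mathcal R$ lie in the same interval, then $\Vert p(t)-p(t')\Vert_1\le\Vert p(t)-p(t')\Vert_2^2\le16R^2$. All entries of $p(t)$ are non-decreasing in $t$. Hence $\mathcal P=\{p(t):t\in\mathcal R\}$ has $O(LR^3)$ elements.

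Let $t^*=\max\mathcal R$ and $p^*=p(t^*)$, and let $n^*$ be the number of non-zero entries of $p^*$. The squared weights of the players with $p^*_j=0$ add up to at most $(R/t^*)^2\le4R^2$. So $n^*\ge\sigma^2/2$ and $n-n^*\le4R^2M^2$. Thus
\begin{equation}
\label{eq_support}
n/n^*=O(R^2M^{7/4}),\qquad\text{and also}\qquad n^*\le\Vert p^*\Vert_2^2\le4T^2\sigma^2 .
\end{equation}
For $p=p(t)$ with $t\in\mathcal R$ we have $\Vert p-(t/t^*)p^*\Vert_2\le2R$, so Lagrange's identity gives
$$
\sum_{\{i,j\}\subseteq N}(p_i^*p_j-p_j^*p_i)^2\le16R^2T^2\sigma^2 .
$$
Call a pair $\{i,j\}$ \emph{bad} if $p^*_ip_j\ne p^*_jp_i$ for some $p\in\mathcal P$. The summands are integers, so there are $O(LR^5T^2\sigma^2)$ bad pairs. Hence some $i_0$ with $p^*_{i_0}\ne0$ lies in only $O(LR^5T^2\sigma^2/n^*)$ of them. Discard all players that form a bad pair with $i_0$, and also the at most $R^2L^2$ players with $|\delta_j(t^*)|>1/L$. Let $J$ be the set of remaining players. By (\ref{eq_support}) we have $|N\setminus J|=O(R^2L^2T^2\sigma^2/n^*)$, and therefore $n|N\setminus J|=O(R^4L^4M^{-1/4}\mu\sigma^2)$. Since $M^{1/4}\ge L^{10}$, we get
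\begin{equation}
\label{eq_J}
n|N\setminus J|\le L^{-5}\mu\sigma^2 .
\end{equation}
By (\ref{eq_m}) this implies $m(J)\le\mu/4$. So $J$ is large, $\sigma_J^2>4R^2$, and $p_J^*\ne0$.

Let $y$ be the vector $p^*_J$ divided by the greatest common divisor of its entries. For $t\in\mathcal R$ the vector $p(t)_J$ is proportional to $p^*_J$, so $p(t)_J=\ell y$ with an integer $\ell=\ell(t)\ge0$. Let $t_0w_J$ be the orthogonal projection of $y$ onto $\R w_J$, and let $d=\Vert y-t_0w_J\Vert_2$. Then
\begin{equation}
\label{eq_gauss}
R^2\ge D(t)^2\ge\Vert tw_J-\ell y\Vert_2^2=\sigma_J^2(t-\ell t_0)^2+\ell^2d^2\qquad\text{for }t\in\mathcal R .
\end{equation}
In particular $\ell t_0=t(1+O(1/L))$, so that $\ell\ge1$ and $\ell t_0\le2T$. For $j\in J$ we have $|\delta_j(t^*)|\le1/L$, and hence $(1-1/L)p_j^*\le t^*w_j$. Thus
\begin{equation}
\label{eq_y}
y_j\le sw_j\quad\text{for all }j\in J,\qquad\text{where }s=\frac{t^*}{(1-1/L)\ell(t^*)}=t_0(1+O(1/L)).
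\end{equation}
Here $s\le2T$. Since $y\ne0$, we also have $s\ge1$ and so $t_0\ge\tfrac12$. Now (\ref{eq_far}) gives $d\ge D_J(t_0)\ge T/(3Lt_0)$. Multiplying the inequalities $\ell\le2T/t_0$ and $\ell\le R/d$ yields $\ell^2\le6LR$. By (\ref{eq_gauss}) we conclude that
\begin{equation}
\label{eq_I}
I=O(\sqrt{LR}/\sigma).
\end{equation}

\medskip\noindent
\emph{Step 5: the main term.} Let $t\in\mathcal R$ and $p=p(t)$. From $u=u^V$ we get
$$
A\,|\langle u,p\rangle|=\Big|\sum_{i\notin V,\ j\in V}[p]_{ij}\Big|\le\sum_{\{i,j\}\subseteq N}|[p]_{ij}| .
$$
By the Cauchy-Schwarz inequality, (\ref{eq_lagrange}), and (\ref{eq_J}), the pairs not contained in $J$ contribute at most $L^{-5/2}\sqrt\mu\,\sigma^2R$. This is $O(tMA/L^2)$, because $\sigma^2\le A$ and because (\ref{eq_far}) gives $\sqrt\mu\le6MtR$. By (A), (\ref{eq_y}), and (\ref{eq_lagrange}), the pairs contained in $J$ contribute
$$
\ell\sum_{\{i,j\}\subseteq J}|[y]_{ij}|\le\ell Ms\sum_{\{i,j\}\subseteq J}[y]_{ij}^2=(1+O(1/L))\,tM\sigma_J^2d^2 .
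$$
Using (\ref{eq_gauss}), we see that the first term on the right-hand side of (\ref{eq_reduced}) is at most
$$
(1+O(1/L))\,\frac{2M\sigma_J^2d^2}{A}\cdot\frac{\sqrt{2/\pi}}{\sigma_J}\sum_{\ell\ge1}e^{-\pi^2\ell^2d^2/2}+O\Big(\frac{MI}{L^2}\Big).
$$
Here $2d^2\sum_{\ell\ge1}e^{-\pi^2\ell^2d^2/2}=\Theta(d)/2\le\kappa/2$, $\sigma_J\le\sigma$, and $\sigma/A\le1/\sigma$. Together with (\ref{eq_reduced}) and (\ref{eq_I}) this proves (\ref{eq_goal2}).
\end{proof}

\end{document}
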